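# The Role of Spurious Proxies in Strategic Classification with Unbounded Ambiguity

Claude

*Autonomous unpublished manuscript*

**Abstract.** A causal classifier reaches zero error against strategic agents once their budget exceeds the *max-gap*, the width of the region where a hidden confounder decides the outcome (Góis et al., 2026). We ask whether it suffices for this region to be narrow *given the spurious features*, which reveal the confounder but can be gamed. The answer depends on the slope at which the region moves with those features. First, we find the exact worst-case budget for zero error, when there is one spurious feature or at most twice as many causal features as spurious ones. It diverges at a critical slope. For one causal feature and Euclidean cost, this slope is the square root of the golden ratio. Second, for Euclidean cost we determine how the critical slope decays with the number $d_c$ of causal features. It is constant with one spurious feature and polylogarithmically small with two. It has order $d_c^{-1/6}$ with three and $d_c^{-1/4}$ with more, up to a logarithmic factor at four. Finally, among classifiers that rule out false positives, one is best for every agent and for the institution. For quasiconcave outcome scores, it shrinks to the causal classifier as the budget grows.

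## 1 INTRODUCTION

People who face a classifier can change features that cause their outcome, or features that only predict it. Góis et al. (2026) show that an institution can sometimes ignore the second kind at no cost in accuracy. Suppose that every agent whose outcome is uncertain can afford to reach causal features that guarantee success. Accepting only such features then gives zero error. However, this guarantee must hold for every value of a hidden confounder, and for an additive Gaussian confounder no budget is large enough.

Spurious features offer a way out, because they are proxies for the confounder. A bank may be unable to name an income at which everyone repays, and yet be able to name one for each neighbourhood. It would then like to make its requirement depend on the proxy. Agents will move the proxy in response, so the bank needs a margin. A larger budget lets agents clear a larger margin, but also lets them game further. We ask which effect wins: *if ambiguity is bounded given the spurious features, does a large enough budget still allow zero error?*

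We show that it does below a critical slope of confounding. Above that slope it can fail for every classifier, even when the original features determine the outcome exactly. We first compute the critical slope and the budget exactly in a wide range of dimensions. We then turn to many causal features, where the number of proxies matters in an unexpected way: five are already as harmful as any number, while three are not. The change occurs where the Green's function of simple random walk becomes square summable. We close with consequences for robustness and for the welfare of agents.

## 2 RELATED WORK

We work in the strategic classification framework of Hardt et al. (2016), with actions that can change outcomes (Kleinberg and Raghavan, 2020; Miller et al., 2020; Horowitz and Rosenfeld, 2023). The closest paper is Góis et al. (2026), whose model we use. For $1<p<\infty$, their zero-loss theorem is the slope-zero case of our Theorem 4.6. Ahmadi et al. (2022) classify agents who can game and improve. They obtain perfect classifiers for linear outcomes and linear costs, and prove hardness results for nonlinear classifiers. For finitely many acceptance criteria, they construct the largest set with no false positives, and our Lemma 4.5(2) is a continuous version of that idea. Shrivastava et al. (2026) study shifted linear classifiers when the observational outcome law survives adaptation. Kühne et al. (2026) show that an invariant set of features can predict better than the causal parents. The proxies here are not invariant, since agents change them directly. To our knowledge, neither the critical slope nor its dependence on dimension has been studied.

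Our proofs adapt several classical tools. The dyadic construction in Appendix C.1 is a chaining argument (Dudley, 1967), in a form used in branched transport (Xia, 2003). The role of dimension four for random walks is classical (Lawler, 1991). Averaging incentive constraints over neighbouring types is related to sweeping in multidimensional screening (Rochet and Choné, 1998). We prove everything that we use from these methods.

## 3 SETTING

An agent has causal features $X_c\in\mathbb R^{d_c}$, spurious features $X_s\in\mathbb R^{d_s}$, and an unobserved state $U\in\mathcal U$ that influences both $X_s$ and the outcome. We write a feature vector as $z=(x,s)$. The outcome is
$$y(x,u)=1\{y_{\rm sco}(x,u)\ge 0\},$$
where $y_{\rm sco}$ is continuous and coordinatewise nondecreasing in $x$. Up to reflecting coordinates, these are the assumptions of Góis et al. (2026). Adaptation cost is the norm $\|\cdot\|=\|\cdot\|_p$, with $1<p<\infty$ and $q=p/(p-1)$. We write $d(\cdot,\cdot)$ for the induced distance. Inequalities between vectors, positive parts $v_+$ and maxima $v\vee v'$ are coordinatewise.

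We identify a classifier with its acceptance region $A$, which is closed so that best responses exist. It is *causal* if membership does not depend on $s$. An agent at $z$ has a budget $\delta>0$. If $d(z,A)\le\delta$, the agent moves to a nearest point $(a,t)\in A$, is accepted, and has outcome $y(a,u)$. Otherwise it stays and is rejected. Ties are broken by any measurable rule. The post-adaptation loss $L(A,\delta)$ is the probability that decision and outcome differ.

To describe what the proxies reveal, a model also specifies nonempty sets $\mathcal U(s)\subseteq\mathcal U$ such that $U\in\mathcal U(X_s)$ almost surely before adaptation.

**Main idea.** The institution sees an agent's final proxy value $t$, but the requirement that the agent really has to meet depends on its original value $s$. An accepted point must therefore meet the requirements of everyone it attracts. This forces a margin proportional to the budget, and zero loss requires that qualified agents can afford the margin.

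## 4 OPTIMALITY OF SPURIOUS CLASSIFIERS AFTER ADAPTATION

We first make the ambiguous region depend on the spurious features.

**Definition 4.1.** (Local ambiguity) Let
$$P(s)=\{x: y(x,u)=1\text{ for all }u\in\mathcal U(s)\},\qquad Q(s)=\{x: y(x,u)=1\text{ for some }u\in\mathcal U(s)\}.$$
The ambiguous region at $s$ is $Q(s)\setminus P(s)$.

**Definition 4.2.** (Local max-gap and slope) In a *$(G,\beta)$-model*, every $P(s)$ is nonempty and, for all $s,t$,
$$d(x,P(s))\le G\ \ \text{ for } x\in Q(s),\qquad\quad d(x,P(t))\le\beta\|s-t\|\ \ \text{ for }x\in P(s).$$

Thus one unit of effort spent on proxies can disguise a shortfall of at most $\beta$ units of causal effort. The choice $\mathcal U(s)=\mathcal U$ gives $\beta=0$, with $G$ the max-gap. Appendix E gives an example with infinite max-gap and finite $G$, in which every causal classifier errs at every budget.

Two geometric conditions exclude false positives and false negatives.

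**Definition 4.3.** (Safety and coverage) A classifier $A$ is *$\delta$-safe* if, whenever $d((x,s),A)\le\delta$, every nearest point $(a,t)\in A$ has $a\in P(s)$. It *$\delta$-covers* if $d((x,s),A)\le\delta$ whenever $x\in Q(s)$.

These conditions are also necessary in the following models, which supply all our lower bounds.

**Definition 4.4.** (Orthant model) Let $k\le d_c$, and let $T:\mathbb R^{d_s}\to\mathbb R^k$ satisfy $\|(T(t)-T(s))_+\|\le\beta\|t-s\|$ for all $s,t$. Take independent standard Gaussian vectors $X_c,S$ and an independent fair bit $\xi$. Set $U=(S,\xi)$, $X_s=S$, $\mathcal U(s)=\{s\}\times\{0,1\}$, and
$$y_{\rm sco}(x,(s,\xi))=\min_{i\le k}\,(x_i-T_i(s))+\xi\,G\,k^{-1/p}.$$

Here $P(s)=\{x:x_i\ge T_i(s)\text{ for }i\le k\}$, and $Q(s)$ relaxes each inequality by $Gk^{-1/p}$. So this is a $(G,\beta)$-model.

**Lemma 4.5.** (Geometry of zero loss) Consider a $(G,\beta)$-model and $0<\delta\le\bar\delta$.

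1. If $A$ is $\bar\delta$-safe and $\delta$-covers, then $L(A,\delta')=0$ for all $\delta'\in[\delta,\bar\delta]$.
2. There is a $\delta$-safe classifier $A^*_\delta$ that contains all the others.
3. In an orthant model, if $\inf_A[L(A,\delta)+L(A,\bar\delta)]=0$, then some classifier is $\bar\delta$-safe and $\delta$-covers. Any classifier for which both losses vanish has these properties.

The proof is in Appendix A.

To state the first main result, put
$$\kappa=\frac{\beta^q}{(1+\beta^q)^{1/p}},\qquad \underline k=\min(d_c,2d_s),\qquad \bar k=\begin{cases}\underline k&\text{if }d_s=1,\\ d_c&\text{otherwise.}\end{cases}$$

**Theorem 4.6.** (Budget for zero loss) Let $G,\beta\ge0$ and $0<\delta\le\bar\delta$.

1. If $\delta\ge G+\bar k^{1/p}\kappa\bar\delta$, then every $(G,\beta)$-model has a single classifier with zero loss at all budgets in $[\delta,\bar\delta]$.
2. There is a $(G,\beta)$-model, not depending on the budgets, in which
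$$\delta<G+\underline k^{1/p}\kappa\bar\delta\quad\Longrightarrow\quad\inf_A\,[L(A,\delta)+L(A,\bar\delta)]>0 .$$

The two conditions are complementary when $d_s=1$ or $d_c\le2d_s$. The proof is in Appendix B.

The classifiers are explicit. The general one accepts $(x,s)$ when $x-\kappa\bar\delta\mathbf 1\in P(s)$. With one proxy, a second one accepts when $x\in P(t)$ for all $t$ in an interval around $s$. If $U\in\mathcal U(X_s)$ holds only with probability $1-\alpha$, as with unbounded proxy noise, the same classifiers have loss at most $\alpha$.

**Definition 4.7.** (Critical slope) Let $\beta^*(d_c,d_s)$ be the supremum of the slopes $\beta$ for which some $C<\infty$ has the following property. For every $G$, every $(G,\beta)$-model has a zero-loss classifier at each budget $\delta\ge CG$.

Since $\kappa$ increases from $0$ to $\infty$ with $\beta$, setting $\bar\delta=\delta$ in Theorem 4.6 gives the following.

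**Corollary 4.8.** (Exact critical slope) Suppose $d_s=1$ or $d_c\le 2d_s$, and let $k=\min(d_c,2d_s)$. Then $\beta^*$ is the positive root of $k\beta^{pq}=1+\beta^q$. For $\beta<\beta^*$, zero loss is achievable in every $(G,\beta)$-model exactly when $\delta\ge G/(1-k^{1/p}\kappa)$. For Euclidean cost,
$$\beta^*=\sqrt{\frac{1+\sqrt{1+4k}}{2k}}.$$

With one causal feature, this is $\sqrt{(1+\sqrt5)/2}\approx1.272$. The hard outcome is simply $1\{x\ge\beta|s_1|\}$, where $s_1$ is the original proxy value. Each side of this wedge forces a margin of $\delta\beta^2/\sqrt{1+\beta^2}$. An agent at the tip cannot get closer to meeting both requirements by moving its proxy, so it must pay the whole margin. It can do so only if $\beta^4\le1+\beta^2$.

## 5 CRITICAL SLOPE WITH MANY CAUSAL FEATURES

We now take $p=2$ and let $d_c$ grow. With one proxy, Corollary 4.8 gives $\beta^*=1$ for every $d_c\ge2$. This might suggest that $\min(d_c,2d_s)$ is always the effective dimension. That fails as soon as there are two proxies.

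**Theorem 5.1.** (Dependence on dimension) Let $p=2$ and $d_c\ge2$. With absolute implied constants:

| Spurious features | Critical slope |
|---|---|
| $d_s=1$ | $\beta^*=1$ |
| $d_s=2$ | $(\log d_c)^{-1}\lesssim\beta^*\lesssim(\log d_c)^{-1/2}$ |
| $d_s=3$ | $\beta^*\asymp d_c^{-1/6}$ |
| $d_s=4$ | $d_c^{-1/4}\lesssim\beta^*\lesssim(\log d_c)^{1/4}d_c^{-1/4}$ |
| $d_s\ge5$ | $\beta^*\asymp d_c^{-1/4}$ |

The proof is in Appendix C.

For the impossibility results, we place a fine lattice in proxy space, scaled to the budget. Each site demands a little more of its own causal coordinate. The institution would like to demand that coordinate only from agents who start at that site. But an agent can always take the point offered to a neighbouring site, so the requirements spread along a random walk.

Spreading is limited by cost. The direction in which a test agent has to move is given by the walk's Green's function, and this vector must be normalized to be affordable. From five dimensions on, its Euclidean norm stays bounded while its total mass grows. Raising every causal coordinate, as in Theorem 4.6, is then optimal up to a constant factor.

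## 6 ROBUSTNESS AND INCENTIVE ALIGNMENT

The causal classifier of Góis et al. (2026) works for all large budgets at once, whereas for $\beta>0$ Theorem 4.6 covers a bounded range. We next show why. Let
$$A_c=\Big(\bigcap_sP(s)\Big)\times\mathbb R^{d_s}.$$
This is their classifier when the sets $\mathcal U(s)$ exhaust $\mathcal U$. It may be empty.

**Proposition 6.1.** (Causal limit) In a $(G,\beta)$-model, the sets $A^*_\delta$ decrease with $\delta$ and contain $A_c$. If $y_{\rm sco}$ is quasiconcave in $x$, then $\bigcap_\delta A^*_\delta=A_c$. In an orthant model, if some classifier has zero loss at all budgets $\delta'\ge\delta$, then so does $A_c$.

We also use their long-term utilities. An agent gains $\delta$ from acceptance, pays its adaptation cost, and loses $\delta_2\ge0$ if it is a false positive. The institution loses $1$ per error and $\epsilon\ge0$ per true negative.

**Proposition 6.2.** (Agreement among safe classifiers) At budget $\delta$, and for all $\delta_2$ and $\epsilon$, the classifier $A^*_\delta$ maximizes both utilities among $\delta$-safe classifiers, for every agent with $u\in\mathcal U(s)$.

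Both proofs are in Appendix D. In particular, when the budget is known, both parties weakly prefer $A^*_\delta$ to the causal classifier.

## 7 CONCLUSION

Bounded ambiguity given the proxies can replace bounded ambiguity, but only below a critical slope. We found this slope exactly when $d_s=1$ or $d_c\le2d_s$. For Euclidean cost we found its polynomial order in all dimensions, leaving logarithmic gaps at $d_s=2$ and $d_s=4$.

The thresholds are worst-case, and particular models can do better. Above them we prove that the optimal loss is positive, but we do not bound its size. We also assume that the sets $P(s)$ are known. Quantifying the loss and learning these sets are natural next steps.

# Supplementary Materials

## A Geometry of zero loss

Write $\operatorname{gr}P=\{(x,s):x\in P(s)\}$, and likewise $\operatorname{gr}Q$. Each $P(s)$ is closed and upward closed. The set $\operatorname{gr}P$ is closed too: if $(x_n,s_n)\in\operatorname{gr}P$ converges to $(x,s)$, then
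$$d(x,P(s))\le\|x-x_n\|+\beta\|s-s_n\|\to0.$$
Every safe classifier lies in $\operatorname{gr}P$, since each of its points is its own nearest point.

**Lemma A.1.** (Testing safety on a dense set) Let $A$ be closed and $D$ dense. Suppose every $z=(x,s)\in D$ with $d(z,A)<\delta$ has some nearest point $(a,t)\in A$ with $a\in P(s)$. Then $A$ is $\delta$-safe.

*Proof.* Let $w=(a,t)$ be a nearest point to an arbitrary $z=(x,s)$, with $\|w-z\|\le\delta$. For $0<\theta<1$, put $z_\theta=z+\theta(w-z)$. Then $d(z_\theta,A)<\delta$.

The point $w$ is the unique nearest point to $z_\theta$. Indeed, if $w'\in A$ is at least as near, then
$$\|w-z\|\le\|w'-z\|\le\|w'-z_\theta\|+\|z_\theta-z\|\le\|w-z\|,$$
and strict convexity of the norm forces $w'=w$.

Approximate $z_\theta$ by points of $D$. The nearest points given by the hypothesis converge to $w$, by uniqueness. As $\operatorname{gr}P$ is closed, $a\in P(s+\theta(t-s))$. Letting $\theta\to0$ gives $a\in P(s)$. ∎

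*Proof of Lemma 4.5.*

*1. Sufficiency.* An accepted agent ends in $P(s)$, so its outcome is $1$. A rejected agent is at distance more than $\delta$ from $A$, so $x\notin Q(s)$ and its outcome is $0$.

*2. The largest safe classifier.* Let $A^*_\delta$ be the closure of the union of all $\delta$-safe classifiers. Suppose $d(z,A^*_\delta)<\delta$, with $z=(x,s)$. Choose safe $A_n$ with $d(z,A_n)\to d(z,A^*_\delta)$. Nearest points to $z$ in $A_n$ eventually have causal part in $P(s)$. Any cluster point is a nearest point in $A^*_\delta$ with the same property. Now apply Lemma A.1.

*3. Necessity.* Choose $A_n$ with $\sum_n[L(A_n,\delta)+L(A_n,\bar\delta)]<\infty$. The features have a positive density and $\xi$ is an independent fair bit. By the Borel–Cantelli lemma, there is therefore a set $D$ of full Lebesgue measure with the following property. At each $z\in D$, the agents with $\xi=0$ and $\xi=1$ are classified correctly at both budgets for all large $n$.

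If $z\in D\cap\operatorname{gr}Q$, rejecting the agent with $\xi=1$ is an error. Hence $d(z,A_n)\le\delta$ eventually. By the Arzelà–Ascoli theorem, a subsequence of the $1$-Lipschitz functions $d(\cdot,A_n)$ converges locally uniformly to some $\phi$. Put $A=\{\phi=0\}$.

Fix $z$. Along this subsequence, nearest points to $z$ in $A_n$ are bounded. Each cluster point $w$ satisfies $\phi(w)=0$ and $\|w-z\|=\phi(z)$. Also $\phi\le d(\cdot,A)$, because $\phi$ is $1$-Lipschitz. So $\phi=d(\cdot,A)$, and $w$ is a nearest point to $z$ in $A$.

Since $\operatorname{gr}Q$ is the closure of its interior, $D\cap\operatorname{gr}Q$ is dense in it. Thus $A$ $\delta$-covers. Next, let $z=(x,s)\in D$ with $d(z,A)<\bar\delta$. At budget $\bar\delta$, the agent with $\xi=0$ is eventually accepted and correctly classified, so its destinations have causal part in $P(s)$. So do their cluster points. By Lemma A.1, $A$ is $\bar\delta$-safe.

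The last assertion follows by taking a constant sequence $A_n$. ∎

## B Budget for zero loss

### B.1 Constructing the classifiers

Taking the positive part of a shortest move, and using upward closure, gives
$$x\in P(s)\ \Longrightarrow\ x+v\in P(t)\ \text{ for some }v\ge0\text{ with }\|v\|\le\beta\|s-t\|.\tag{1}$$
We also use the bound, for nonnegative vectors,
$$\|v_1\vee\dots\vee v_N\|^p\le\textstyle\sum_j\|v_j\|^p.\tag{2}$$

Write $A(t)=\{a:(a,t)\in A\}$. We say that $A$ has *slope $\Lambda$* if these sections are nonempty and $d(a,A(t'))\le\Lambda\|t-t'\|$ for all $t,t'$ and $a\in A(t)$.

**Lemma B.1.** (Bounded gaming) Let $A$ have slope $\Lambda$. If $(a,t)\in A$ is a nearest point to $(x,s)$, at distance at most $\delta$, then
$$\|t-s\|\le\sigma(\Lambda)\,\delta,\qquad\text{where }\ \sigma(\Lambda)=\Big(\frac{\Lambda^q}{1+\Lambda^q}\Big)^{1/p}.$$

*Proof.* Put $\alpha=\|a-x\|$ and $\tau=\|t-s\|$. For $0\le\theta\le1$, the section at $t+\theta(s-t)$ has a point within $\theta\Lambda\tau$ of $a$. Minimality gives
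$$(\alpha+\theta\Lambda\tau)^p+(1-\theta)^p\tau^p\ge\alpha^p+\tau^p.$$
Differentiating at $\theta=0$ gives $\Lambda\tau\alpha^{p-1}\ge\tau^p$, hence $\tau^p\le\Lambda^q\alpha^p$. Combine this with $\alpha^p+\tau^p\le\delta^p$. ∎

*Proof of Theorem 4.6(1).* Put $r=\sigma(\beta)\bar\delta$, so that $\beta r=\kappa\bar\delta$. By Lemma 4.5(1), it suffices to check safety and coverage.

*1. Any number of proxies.* Let $A(t)=P(t)+\kappa\bar\delta\mathbf 1$. This classifier is closed and has slope $\beta$. Suppose $(x,s)$ has a nearest point $(a,t)$ within distance $\bar\delta$. Then $\|t-s\|\le r$ by Lemma B.1.

Write $a=b+\kappa\bar\delta\mathbf 1$ with $b\in P(t)$. By (1), $b+v\in P(s)$ for some $v$ with $\|v\|\le\kappa\bar\delta$. Then $b+v\le a$, so $a\in P(s)$. Thus $A$ is $\bar\delta$-safe. Every $x\in Q(s)$ is within $G+d_c^{1/p}\kappa\bar\delta$ of $A(s)$, which settles the case $\bar k=d_c$.

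*2. One proxy.* We first strengthen (1). For $x\in P(s)$ and $s'\in\mathbb R$, there is $v\ge0$ with
$$\|v\|\le\beta|s-s'|\quad\text{and}\quad x+v\in P(t)\ \text{ for all }t\text{ between }s\text{ and }s'.\tag{3}$$
To see this, cut the interval into $2^n$ equal pieces, apply (1) successively, and add the increments. The sum works at all partition points. A cluster point as $n\to\infty$ works everywhere, because $\operatorname{gr}P$ is closed.

Now define the closed classifier
$$A(t)=\bigcap_{|s-t|\le r}P(s).$$
For $b\in P(t)$, apply (3) towards $t-r$ and towards $t+r$, and take the maximum of the two increments. By (2), $d(b,A(t))\le2^{1/p}\kappa\bar\delta$. So the sections are nonempty, and $A$ $\delta$-covers when $\delta\ge G+2^{1/p}\kappa\bar\delta$.

If $a\in A(t)$ and $t'>t$, apply (3) to $a$ on $[t+r,t'+r]$. This gives a point of $A(t')$ within $\beta(t'-t)$ of $a$. The case $t'<t$ is symmetric, so $A$ has slope $\beta$. By Lemma B.1, an agent moving from $s$ to $(a,t)$ has $|s-t|\le r$, and therefore $a\in P(s)$. ∎

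### B.2 The margin is necessary

**Lemma B.2.** (Forced margin) Let $f(a,t)=a_i\pm\beta t_j$ be nonnegative on $\operatorname{gr}P$. Then $f\ge\kappa\bar\delta$ on every $\bar\delta$-safe classifier $A$.

*Proof.* Assume that $A$ is nonempty, and put $f_*=\inf_Af\ge0$. The dual norm of $f$ is $N=(1+\beta^q)^{1/q}$. There is a unique unit vector $\nu$ with $f(\nu)=N$, and its $i$th causal coordinate is $N^{1-q}$.

Take $w_n\in A$ with $f(w_n)\to f_*$. Put $z_n=w_n-\bar\delta\nu$, and let $z_n+v_n$ be a nearest point to $z_n$ in $A$. Then
$$\|v_n\|\le\bar\delta\quad\text{and}\quad f(v_n)\ge f_*-f(w_n)+\bar\delta N.$$
Uniqueness of $\nu$ implies $v_n\to\bar\delta\nu$.

Safety concerns the new causal features and the original proxies. It gives $f(z_n)+v_{n,i}\ge0$, where $v_{n,i}$ is the $i$th causal coordinate of $v_n$. In the limit,
$$f_*\ge\bar\delta\,(N-N^{1-q})=\kappa\bar\delta.\qquad∎$$

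*Proof of Theorem 4.6(2).* Take the orthant model with $k=\underline k$ and
$$T_{2j-1}(s)=\beta s_j,\qquad T_{2j}(s)=-\beta s_j\qquad(1\le j\le k/2).$$
If $k$ is odd, also set $T_k(s)=\beta|s_{(k+1)/2}|$. Each proxy $j$ contributes at most $\beta^p|t_j-s_j|^p$ to $\|(T(t)-T(s))_+\|^p$, so $T$ is admissible.

Suppose that the infimum of the losses is zero. By Lemma 4.5(3), some $\bar\delta$-safe $A$ $\delta$-covers. Apply Lemma B.2 to each linear constraint, using both signs for the last coordinate if $k$ is odd. The proxy terms cancel, so
$$\sum_{i\le k}a_i\ge k\kappa\bar\delta\qquad\text{for all }(a,t)\in A.$$
The point $x=-Gk^{-1/p}\mathbf 1$ lies in $Q(0)$. By coverage and Hölder's inequality, some $(a,t)\in A$ satisfies
$$\delta\ge\|a-x\|\ge k^{-1/q}\sum_{i\le k}(a_i-x_i)\ge k^{1/p}\kappa\bar\delta+G.\qquad∎$$

## C Dependence on dimension

Throughout, $p=2$ and $d_c\ge2$. The case $d_s=1$ of Theorem 5.1 is Corollary 4.8. Since $\kappa\le\beta^2$ and $\underline k\ge1$, Theorem 4.6 gives in all dimensions
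$$d_c^{-1/4}\le\beta^*\le\sqrt{(1+\sqrt5)/2}<2.\tag{4}$$
It remains to improve the lower bound for $d_s=2,3$, and to prove the upper bounds for $d_s\ge2$.

### C.1 Classifiers for two and three proxies

Put $m=d_s$, $J=\lceil(\log_2d_c)/m\rceil$ and
$$M=2\sqrt m\sum_{j=1}^J2^{(m/2-1)j}.$$
Then $M\lesssim\log d_c$ for $m=2$, and $M\lesssim d_c^{1/6}$ for $m=3$.

**Lemma C.1.** (Meeting all nearby requirements) For $x\in P(s_0)$ and $R>0$, there is $v\ge0$ with $\|v\|\le M\beta R$ such that $x+v\in P(s)$ whenever $\|s-s_0\|\le R$.

*Proof.* Subdivide $s_0+[-R,R]^m$ dyadically. Level $j\ge1$ has $2^{mj}$ cubes, and the centre of each is at distance $\sqrt m\,2^{-j}R$ from its parent's centre.

Starting from $x$, suppose that the current point lies in $P(s)$ for every centre $s$ of level $j-1$. Apply (1) once for each centre of level $j$, and add the maximum of these increments. The new point works at every centre of level $j$. By (2), this step has norm at most $\sqrt m\,2^{(m/2-1)j}\beta R$.

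After level $J$, add $\sqrt m\,2^{-J}\beta R\,\mathbf 1$. This dominates the increment that (1) requires between any point of the cube and its nearest level-$J$ centre. Its norm is at most $\sqrt m\,2^{(m/2-1)J}\beta R$, since $d_c\le2^{mJ}$. Summing the steps gives the claim. ∎

**Proposition C.2.** (Zero loss with few proxies) If $\beta>0$ and $\delta\ge G+8M^2\beta^2\delta$, then $L(A^*_\delta,\delta)=0$ in every $(G,\beta)$-model. Hence $\beta^*\ge1/(\sqrt8M)$.

*Proof.* Fix $x\in P(s_0)$, and put $\Lambda=4M\beta$ and $r=\Lambda\delta$. For $j\ge0$, let $v_j$ be given by Lemma C.1 with $R=2^{j+1}r$. Define $w:[0,\infty)\to\mathbb R^{d_c}$ by linear interpolation between the values
$$w\big((2^j-1)r\big)=v_0+\dots+v_j.$$
On the piece $[(2^j-1)r,(2^{j+1}-1)r]$, its speed is $\|v_{j+1}\|/(2^jr)\le\Lambda$. For $\rho$ in that piece, $w(\rho)\ge v_j$ and $\rho+r\le2^{j+1}r$. Therefore
$$x+w(\rho)\in P(s)\qquad\text{whenever }\|s-s_0\|\le\rho+r.\tag{5}$$

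The classifier $\{(a,t):a\ge x+w(\|t-s_0\|)\}$ has slope $\Lambda$. By Lemma B.1, agents move their proxies by at most $\sigma(\Lambda)\delta\le r$. So (5) shows that it is $\delta$-safe.

It follows that $(x+v_0,s_0)\in A^*_\delta$, where $\|v_0\|\le2M\beta r=8M^2\beta^2\delta$. Since $(x,s_0)\in\operatorname{gr}P$ was arbitrary, $A^*_\delta$ $\delta$-covers. Apply Lemma 4.5. ∎

### C.2 A hard model from a random walk

Now put $m=\min(d_s,5)\ge2$ and $n=\lfloor d_c^{1/m}\rfloor$. We may assume $n\ge2$, since otherwise $d_c<32$ and (4) suffices.

Label the first $k=n^m$ causal coordinates by the torus $(\mathbb Z/n\mathbb Z)^m$. We identify vectors on the torus with vectors in $\mathbb R^{d_c}$ by appending zeros. For $i\in\mathbb Z^m$, let $e_i$ be the basis vector labelled $i\bmod n$. Write $\operatorname{avg}_{j\sim i}$ for the average over the $2m$ neighbours of $i$ in $\mathbb Z^m$.

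Define the random walk operator on the torus by $We_i=\operatorname{avg}_{j\sim i}e_j$. The Fourier basis diagonalizes $I-W$, with eigenvalues
$$\lambda_\omega=\frac1m\sum_{l=1}^m\Big(1-\cos\frac{2\pi\omega_l}{n}\Big),\qquad\omega\in\mathbb Z^m\cap(-n/2,n/2]^m.$$
Put
$$S_1=\sum_{\omega\ne0}\lambda_\omega^{-1},\qquad S_2=\sum_{\omega\ne0}\lambda_\omega^{-2},\qquad\mu=S_2^{-1/2}.$$
Then $\mu\le\lambda_\omega\le2$ for all $\omega\ne0$.

The Green's vectors $g_i=((1+\mu)I-W)^{-1}e_i$ are nonnegative, by the Neumann series. They satisfy
$$\operatorname{avg}_{j\sim i}g_j=(1+\mu)g_i-e_i.\tag{6}$$
The following quantities do not depend on $i$:
$$\gamma=\langle g_i,e_i\rangle=\frac1k\sum_\omega\frac1{\mu+\lambda_\omega},\qquad B^2=\|g_i\|^2=\frac1k\sum_\omega\frac1{(\mu+\lambda_\omega)^2}.$$
Comparing terms gives $\gamma\le4B^2$. Also $k\gamma\ge S_1/2$ and $kB^2\le\mu^{-2}+S_2=2S_2$, so
$$\Gamma:=\frac{\gamma}{\mu B^2}\ \ge\ \frac{S_1}{4\sqrt{S_2}}.\tag{7}$$

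By symmetry, $\langle g_i,g_j\rangle$ is the same for all neighbours $j$ of $i$. Pairing (6) with $g_i$ shows that it equals $(1+\mu)B^2-\gamma$. Thus
$$\|g_i-g_j\|^2=2\gamma-2\mu B^2\le2\gamma\qquad(j\sim i).\tag{8}$$

**Proposition C.3.** (Green's function bound) We have $\beta^*\le8\sqrt{m/\Gamma}$.

*Proof.* By (4), we may assume $\Gamma\ge16m$. The proof has four steps.

*1. The model.* Put $\ell=\sqrt{\mu/2}$ and $c=4\mu B/\gamma$. Since $\mu=\gamma/(\Gamma B^2)\le4/\Gamma$,
$$cB=4/\Gamma\le\tfrac18,\qquad m\ell^2\le2m/\Gamma\le\tfrac18.\tag{9}$$
Let $T$ depend only on the first $m$ proxies. Set $T(\ell i)=c\,g_i$ for $i\in\mathbb Z^m$, and interpolate multilinearly. Then $T\ge0$.

Within a lattice cell, each partial derivative of $T$ is a convex combination of edge differences divided by $\ell$. By (8), $T$ is Lipschitz with constant
$$\beta:=c\sqrt{2m\gamma}/\ell=8\sqrt{m/\Gamma}.$$
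Take the orthant model with this $T$ and $G=0$. We show that its optimal loss at budget $1$ is positive. This proves the proposition, since the model is also a $(0,\beta')$-model for every $\beta'\ge\beta$. By Lemma 4.5(3), it suffices to derive a contradiction from a $1$-safe classifier $A$ that $1$-covers.

*2. Coverage bounds a potential.* Coverage of $(T(0),0)$ gives $(a^\circ,t^\circ)\in A$ with $\|a^\circ\|\le1+cB$. For $i\in\mathbb Z^m$, let $s_i\in\mathbb R^{d_s}$ have first $m$ coordinates $\ell i$, and any remaining coordinates equal to those of $t^\circ$. Define
$$F_i(a,t)=\frac{\langle g_i,a\rangle}{B}+4\|t-s_i\|^2,\qquad V=\inf_{i\in\mathbb Z^m}\ \inf_{(a,t)\in A}F_i(a,t).$$
Both terms of $F_i$ are nonnegative on $A$, because $A\subseteq\operatorname{gr}P$ and $T\ge0$. Evaluate $F_i$ at $(a^\circ,t^\circ)$, with $s_i$ a site nearest to $t^\circ$. By (9),
$$0\le V\le1+cB+m\ell^2\le\tfrac54.$$

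*3. Safety constrains a near-minimizer.* Fix $0<\eta\le1/4$. Choose $i$ and $(a,t)\in A$ with $F_i(a,t)\le V+\eta$. Consider the agent at
$$z=\Big(a-\frac{g_i}{8B},\ s_i\Big).$$
For any $(b,t')$, expanding the square gives
$$\|(b,t')-z\|^2=\|b-a\|^2+\frac1{64}+\frac14\Big(F_i(b,t')-\frac{\langle g_i,a\rangle}B\Big).\tag{10}$$
At $(a,t)$ this is at most $1/64+3/8<1$, so the agent is accepted. Let $(b,t')$ be a nearest point to $z$ in $A$. Comparing it with $(a,t)$ in (10) gives
$$\|b-a\|^2\le\tfrac14\big(F_i(a,t)-F_i(b,t')\big)\le\eta.$$
Safety gives $b\in P(s_i)$, so $\langle e_i,b\rangle\ge c\gamma=4\mu B$. Hence
$$\langle e_i,a\rangle\ge4\mu B-\sqrt\eta.\tag{11}$$

*4. Averaging over neighbours.* We have $\operatorname{avg}_{j\sim i}\|t-s_j\|^2=\|t-s_i\|^2+\ell^2$ and $4\ell^2=2\mu$. By (6) and (11),
$$\begin{aligned}
V\le\operatorname{avg}_{j\sim i}F_j(a,t)&=(1+\mu)\frac{\langle g_i,a\rangle}B-\frac{\langle e_i,a\rangle}B+4\|t-s_i\|^2+2\mu\\
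&\le(1+\mu)(V+\eta)-2\mu+\frac{\sqrt\eta}B.
\end{aligned}$$
Letting $\eta\to0$ gives $V\ge2$, which contradicts step 2. ∎

*Proof of Theorem 5.1.* The lower bounds are (4) and Proposition C.2. For the upper bounds, note that $\lambda_\omega\asymp\|\omega\|_\infty^2/n^2$. For $1\le j\le n/2$, the number of frequencies with $\|\omega\|_\infty=j$ has order $j^{m-1}$. All constants are absolute, because $m\le5$. By (7),
$$\Gamma\ \gtrsim\ \frac{\sum_{1\le j\le n/2}j^{m-3}}{\big(\sum_{1\le j\le n/2}j^{m-5}\big)^{1/2}}\ \asymp\ \begin{cases}\log n&m=2,\\ n&m=3,\\ n^2/\sqrt{\log n}&m=4,\\ n^{5/2}&m=5.\end{cases}$$
Substitute $n\asymp d_c^{1/m}$ in Proposition C.3. ∎

## D Robustness and incentive alignment

*Proof of Proposition 6.1.* Safety at a budget implies safety at smaller budgets, and $A_c$ is safe at every budget. This gives the first claim.

Suppose that the score is quasiconcave, so that each $P(s)$ is convex. Let $(a,t)\notin A_c$, and choose $s$ with $a\notin P(s)$. By separation, there are $\eta>0$ and a linear functional $f$ of dual norm $1$ such that $f\ge f(a)+\eta$ on $P(s)$. Take a unit vector $\nu$ with $f(\nu)=1$, and consider the agent at $(a-\rho\nu,s)$.

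Every point with causal part in $P(s)$ is at distance at least $\rho+\eta$ from this agent. The point $(a,t)$ is at distance $(\rho^p+\|s-t\|^p)^{1/p}$. As $p>1$, this is less than $\rho+\eta$ for large $\rho$. So no classifier containing $(a,t)$ is $(\rho+\eta)$-safe, which proves $\bigcap_\delta A^*_\delta=A_c$.

Orthant models have concave scores. If $A$ has zero loss at all budgets $\delta'\ge\delta$, Lemma 4.5(3) shows that it $\delta$-covers and is safe at every budget. Thus $A\subseteq A_c$, so $A_c$ also $\delta$-covers. Apply Lemma 4.5(1). ∎

*Proof of Proposition 6.2.* A $\delta$-safe classifier $A$ has no false positives. An agent at $z$ therefore has utility $(\delta-d(z,A))_+$, which is largest for $A^*_\delta$.

An agent accepted by $A^*_\delta$ is a true positive and gives the institution its highest possible utility, zero. An agent rejected by $A^*_\delta$ is rejected by every $\delta$-safe classifier, and gives the same utility under all of them. ∎

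## E Example setting

Let $p=2$, $d_c=d_s=1$ and $y(x,u)=1\{x+u\ge0\}$. Take independent standard Gaussians $X_c$ and $U$. For $\beta>0$, let $X_s=(U+Z)/\beta$, where $Z$ is independent and uniform on $[-G/2,G/2]$. With $\mathcal U(s)=[\beta s-G/2,\ \beta s+G/2]$,
$$P(s)=[G/2-\beta s,\infty),\qquad Q(s)=[-G/2-\beta s,\infty).$$
This is a $(G,\beta)$-model with infinite max-gap.

Every causal classifier has positive loss at every budget. If it almost surely rejects, its loss is $1/2$. Otherwise, acceptance depends only on $X_c$, so an accepted agent has $U<-X_c-\delta$ with positive probability. Such an agent is a false positive.

The first classifier of Appendix B.1, with $\bar\delta=\delta$, is the half-plane $\{x+\beta s\ge G/2+\kappa\delta\}$. It is $\delta$-safe, and every point of $\operatorname{gr}Q$ is within $(G+\kappa\delta)/\sqrt{1+\beta^2}$ of it. So it has zero loss as soon as $\delta\ge G\sqrt{1+\beta^2}$, whatever the slope.

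With a single linear requirement, qualified agents can pay part of the margin by moving their own proxies. This is why the critical slope does not appear for linear outcomes. It appears when requirements pull the proxy in opposite directions, as in Appendix B.2.
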